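# Releasing Almost All Marginals Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releasing the $k$-way marginals of $d$ binary attributes under local differential privacy takes on the order of $d^k$ users if every table must be accurate. We ask how many users are needed if a $\delta$ fraction of the tables may be wrong, while the rest have total variation error at most $\alpha$. For each fixed $k\ge2$ and small $\alpha,\delta$, the answer for one-round protocols with privacy parameter $\epsilon\le 1$ is
$$
\Theta\!\left(\frac{\log(1/\delta)}{\alpha^2\epsilon^2}\,\min\Big\{d^k,\ \frac{d}{\delta\alpha^2}\Big\}\right),
$$
and interaction saves at most the logarithmic factor. The upper bound improves the $1/\delta^2$ dependence that follows from projection mechanisms. For constant $\delta$ and large $d$, the answer is $\Theta(4^kd/(\alpha^4\epsilon^2))$, with constants independent of $k$. We also give a protocol that has the optimal leading term for fixed $k$ and reconstructs a table in time independent of $d$.

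## 1 Introduction

Under local differential privacy (LDP), each user randomizes her own record before anyone else sees it. One report then says very little, and the size of the population limits what can be learned. Cormode, Kulkarni and Srivastava [7] studied this limit for marginal tables. Their best protocols have each user report one randomized Hadamard coefficient, and recover any $k$-way marginal once there are about $d^k$ users. This growth is necessary, because the data may be uniform apart from one correlation hidden among $\binom dk$ candidates [11].

In that hard instance, however, only one table is at stake. It does not tell us what the other tables cost.

**Motivating example: app usage data.** A phone vendor records which of $1000$ apps each user has opened. Analysts will later ask for the joint usage of triples of apps, to size audiences or plan queries. There are over $10^8$ triples, so even a large population supplies only a handful of noisy bits about each. The vendor would accept a summary that answers 99% of these questions well. Is that cheaper than answering all of them? What does it cost to move from 99% to 99.9%? ∎

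**Our Contributions.** We answer these questions with no assumption on the data distribution.

- We give a new decoder for the reports of the protocol MargHT of [7]. For fixed $k$ it needs $O(d\log(1/\delta)/(\delta\alpha^4\epsilon^2))$ users (Theorem 1).
- That decoder takes exponential time. A second one-round protocol matches its bound, up to an additive term independent of $d$, in polynomial time (Theorem 2). Whatever $k$ is, the users counted by the leading term report only on pairs of attributes.
- We prove a matching lower bound for all $d$ and all small $\alpha,\delta$, including the logarithmic factor (Theorem 3). For constant $\delta$ we also determine the dependence on $k$ (Theorem 4).

Section 2 reviews prior work and Section 3 sets up the model. Sections 4 and 5 present the protocols and lower bounds, and Section 6 gives extensions. Longer proofs are in the Appendix.

## 2 Related Work

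### 2.1 Local Differential Privacy

Marginal release under LDP was studied in [7] and refined empirically by CALM [22]. Edmonds, Nikolov and Ullman [11] characterize, up to logarithmic factors, the number of users that a one-round protocol needs to answer *all* queries in a workload. Duchi, Jordan and Wainwright [8] introduced the information bounds behind most LDP lower bounds, and these were extended to fully interactive protocols in [1, 9]. Our lower bounds use this method, with a sparse prior as in [1, 2]. What is new in them is the construction and analysis of the hard instances.

### 2.2 Publishing Most Marginals Privately

**Learning-based release.** Allowing a fraction of the queries to fail was studied in the centralized model by Gupta et al. [13] and by Hardt, Rothblum and Servedio [14]. Feldman and Kothari [12] study average error. For $k$-way queries, these works give polynomials in $d$ whose degree grows with $k$ or with $1/\alpha$.

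**Projection.** The closest prior work is the projection mechanism [16], adapted to LDP by Błasiok et al. [5] and by Bassily [4]. For fixed $k$ it attains mean squared error $\sigma^2$ over the tables with $\tilde O(d/(\sigma^4\epsilon^2))$ users. The lower bounds of [5] are tight for constant $\sigma$. So an upper bound linear in $d$ is already known. Markov's inequality, with $\sigma^2=\delta\alpha^2$, turns it into $\tilde O(d/(\delta^2\alpha^4\epsilon^2))$ users for our problem.

**Convex relaxations.** Projecting onto the marginal polytope is computationally hard. Dwork, Nikolov and Talwar [10] relax it in the centralized model. Their method runs in polynomial time for any distribution on the tables, at the price of replacing $d$ by $d^{\lceil k/2\rceil}$.

To our knowledge, no earlier work determines the dependence on $\alpha$ and $\delta$ for marginals under LDP.

## 3 Model And Preliminaries

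Each of $N$ users holds a record $x\in\{-1,1\}^d$, drawn independently from an unknown distribution $P$. Throughout, $2\le k\le d$, $0<\epsilon\le1$ and $0<\alpha,\delta\le1/3$. We write $\operatorname{avg}$ for a uniform average, and $v_+=\max(v,0)$.

### 3.1 Local Differential Privacy

A protocol produces a transcript $\tau$, which includes all public randomness and the aggregator's coins. Each message depends only on the sender's record, her coins and earlier messages. Hence the probability (or density) of $\tau$ given records $x^1,\dots,x^N$ factors as $\prod_uW_u(\tau,x^u)$.

**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if $W_u(\tau,x)\le e^\epsilon W_u(\tau,x')$ for every user $u$, possible transcript $\tau$ and records $x,x'$. It has *one round* if no user's message depends on another user's message.

*Randomized response* (RR) reports a sign truthfully with probability $e^\epsilon/(1+e^\epsilon)$, and flips it otherwise. Multiplying the report by $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$ makes it unbiased. In our protocols each user applies RR once, to a question chosen independently of her record, so they are $\epsilon$-LDP.

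### 3.2 Marginal Tables

For a $k$-set $\beta\subseteq[d]$, let $\mathcal C^\beta(P)$ be the marginal of $P$ on $\beta$, and let
$$\Delta_\beta(P,Q)=\tfrac12\|\mathcal C^\beta(P)-\mathcal C^\beta(Q)\|_1 .$$

**Definition 2 (Releasing almost all marginals).** A protocol with outputs $\widehat{\mathcal C}^\beta$ is *$(\alpha,\delta)$-accurate* if, for every $P$,
$$\Pr\big[\tfrac12\|\widehat{\mathcal C}^\beta-\mathcal C^\beta(P)\|_1>\alpha\big]\le\delta ,$$
where the probability is over the records, the protocol and a uniformly random $\beta$.

Thus $\delta$ bounds the expected fraction of wrong tables. Which tables are wrong may depend on $P$.

For a set or tuple $S$ of attributes, write $\chi_S(x)=\prod_{i\in S}x_i$. The Hadamard coefficients are $\theta_S=\mathbb E_P\chi_S$, and $\mathcal C^\beta(P)=2^{-k}\sum_{S\subseteq\beta}\theta_S\chi_S$ [3]. If a table is built from estimates $\hat\theta_S$, Parseval's identity gives
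$$\|\widehat{\mathcal C}^\beta-\mathcal C^\beta(P)\|_1^2\le\sum_{S\subseteq\beta}(\hat\theta_S-\theta_S)^2. \tag{1}$$

**Fact 1.** If $Q$ is the empirical distribution of $r\ge(2^k+2\ln(1/\delta))/\gamma^2$ draws from $P$, then $\mathbb E(\Delta_\beta(P,Q)-\gamma)_+\le\gamma\delta$ for each $\beta$.

Indeed, the mean of $\Delta_\beta$ is at most $\frac12\sqrt{2^k/r}\le\gamma/2$. McDiarmid's inequality then bounds the expectation by $\int_{\gamma/2}^\infty e^{-2rs^2}ds\le e^{-r\gamma^2/2}/(2r\gamma)\le\gamma\delta$. In particular, our upper bounds also hold, up to constants, for the empirical tables of the sampled users, which are the target in [7].

## 4 Private Release of Almost All Marginals

We describe two methods. The first changes only the aggregator. The second also changes which coefficients are requested.

### 4.1 Accuracy Guarantees

In MargHT, a user picks a uniform $k$-set $\beta$ and a uniform subset $S\subseteq\beta$. She sends $(\beta,S,y)$, where $y=\mathrm{RR}(\chi_S(x))$. There may be too few reports to estimate any one table, and yet enough to estimate averages over many tables.

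A *test* consists of a nonempty family $\mathcal E$ of $k$-sets and, for each $\beta\in\mathcal E$, a $\{0,1\}$-valued function $h_\beta$ of the attributes in $\beta$. Its *density* is $p=|\mathcal E|/\binom dk$. Its *value* on $P$ is $h(P)=\operatorname{avg}_{\beta\in\mathcal E}\mathbb E_Ph_\beta$.

**Lemma 1.** For each test of density $p$, the MargHT reports give an estimate $\hat h$ such that, for $0<\gamma\le1$,
$$\Pr[|\hat h-h(P)|>\gamma]\le2\exp\!\big(-Np\gamma^2\epsilon^2/(36\cdot2^k)\big).$$

*Proof.* Expand $h_\beta=\sum_{S\subseteq\beta}a_{\beta,S}\chi_S$, where $\sum_Sa_{\beta,S}^2\le1$. Map the report $(\beta,S,y)$ to $Z=c_\epsilon2^kp^{-1}\mathbf 1[\beta\in\mathcal E]\,a_{\beta,S}\,y$, and let $\hat h$ be the average over users. Then $\mathbb EZ=h(P)$. Both $\mathbb EZ^2$ and $|Z|$ are at most $V=c_\epsilon^22^k/p$. Bernstein's inequality gives the bound $2\exp(-N\gamma^2/(4V))$. ∎

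### 4.2 A Method Based on Small Populations

**Fitting a small population (NetHT).** We combine the small synthetic databases of Blum, Ligett and Roth [6] with minimum-distance selection [21]. The main point is to compare two candidates only on the tables where they disagree substantially.

Take the least integer $r$ allowed by Fact 1. The *candidates* are the empirical distributions of lists of $r$ records, so there are at most $2^{dr}$ of them. For an ordered pair of candidates $Q,Q'$, define a test by

- $\mathcal E=\{\beta:\Delta_\beta(Q,Q')>6\gamma\}$;
- $h_\beta$ is the indicator of the cells in which $\mathcal C^\beta(Q)$ exceeds $\mathcal C^\beta(Q')$.

Keep the test if its density is at least $\delta$. The aggregator finds a candidate $Q$ with $|h(Q)-\hat h|\le3\gamma$ for all kept tests, and releases its marginals. If there is none, the output is arbitrary.

**Theorem 1.** The reports of MargHT can be decoded $(\alpha,\delta)$-accurately with
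$$N=O\!\left(\frac{2^k\,(2^k+\log(1/\delta))}{\alpha^2\epsilon^2}\,\min\Big\{\binom dk,\ \frac d{\delta\alpha^2}\Big\}\right).$$

The first term of the minimum comes from estimating each table separately, as in [7]. The second comes from NetHT. For example, take $k=3$, constant $\alpha$ and $\epsilon$, and $\delta=1/d$. The bounds for separate estimation and for projection are both at least $d^3$, while Theorem 1 gives $O(d^2\log d)$.

*Remark.* The preferred protocol of [7] is InpHT, which samples uniformly among all coefficients of order at most $k$. For our problem it can be much worse than MargHT. Fix an odd $k$, and let $P$ be uniform on $\{v,-v\}$ for a random $v$. Only coefficients of even order depend on $v$, and these make up an $O(1/d)$ fraction of the InpHT reports. With $o(d^2)$ users, almost every attribute appears in no such report, so almost every table has to be guessed.

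### 4.3 A Method Based on a Random Panel

To avoid searching over populations, we describe each attribute by its correlations with a random panel whose size does not depend on $d$. This resembles the Nyström method [20]. We then multiply the requested attributes together one at a time, compressing the product after each step, as in a tensor train [17].

The compression uses the squared insensitive loss of support vector regression [19],
$$\ell_t(v)=(|v|-t)_+^2 .$$
This loss treats our two sources of error differently. Approximation error may be concentrated on a few tables, so its mean square must be of order $\delta\alpha^2$. Privacy noise has light tails, so a variance of order $\alpha^2/\log(1/\delta)$ is small enough.

Write $\langle f,g\rangle=\mathbb E_P[fg]$ and $\|f\|^2=\langle f,f\rangle$. Set
$$\gamma=\frac{\alpha}{2k2^{k/2}},\quad\lambda=\delta\gamma^2,\quad m=\lceil\lambda^{-2}\rceil,\quad\zeta=\frac{\lambda^4}5,\quad n=\Big\lceil\frac{5c_\epsilon^2\ln(1/\delta)}{\lambda\gamma^2}\Big\rceil .$$

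**Collection (PanelHT).** For $0\le j<k$, the aggregator publishes a list $B_j$ of $m$ independent uniform tuples from $[d]^j$. The entries of $B_0$ are empty, with $\chi_\emptyset=1$. These lists form the panel. Two kinds of users then report, in the same round.

1. For each unordered triple $b,b',b''$ of panel entries, with repetition allowed, $O(\log(km/\delta)/(\zeta\epsilon)^2)$ users report $\mathrm{RR}(\chi_b\chi_{b'}\chi_{b''})$.
2. For each attribute $i$ and each position $l\le k$, there is a group of $n$ users. Each picks a uniform entry $a$ of $B_1$ and reports $(a,y)$, where $y=\mathrm{RR}(x_ix_a)$.

**Reconstruction.** For a list $B$ with Gram matrix $G=(\langle\chi_b,\chi_{b'}\rangle)_{b,b'\in B}$, define the ridge weights of a function $g$ by
$$w(g)=(G/m+\lambda I)^{-1}\big(\langle\chi_b,g\rangle\big)_{b\in B}. \tag{2}$$
Using $B=B_1$, group $(i,l)$ estimates $\langle x_i,g\rangle$ by
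$$\Lambda_{i,l}(g)=\frac{c_\epsilon}n\sum_{(a,y)}y\,w_a(g).$$
To estimate $\theta_S$, list $S$ in random order as $i_1,\dots,i_j$, and put $f_0=1$. For $l=1,\dots,j$, let $f_l$ minimize
$$\operatorname{avg}_{b\in B_{j-l}}\ \ell_\gamma\big(\langle f,\chi_b\rangle-\Lambda_{i_l,l}(f_{l-1}\chi_b)\big) \tag{3}$$
over $f=\operatorname{avg}_{b\in B_{j-l}}c_b\chi_b$, subject to $\|f\|^2\le1$ and $|c_b|\le1/\lambda$. The last function $f_j$ is a constant, and this constant is $\hat\theta_S$.

Every inner product used here is a linear combination of the statistics from step 1, and the aggregator substitutes their estimates. In (2) and in the norm constraint, it uses $\tilde G=\hat G+m\zeta I$, where $\hat G$ is the estimated Gram matrix. If some $\tilde G$ is not positive semidefinite, the output is arbitrary. Otherwise (3) is a convex program in $m$ variables, and it is enough to solve it to additive error $\lambda$.

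**Theorem 2.** Let $d\ge k^2$. After dividing $\delta$ by an absolute constant, PanelHT is $(\alpha,\delta)$-accurate with
$$N=O\!\left(\frac{k^54^k\,d\,\log(1/\delta)}{\delta\alpha^4\epsilon^2}\right)+\frac1{\epsilon^2}\,\mathrm{poly}\Big(\frac{2^k}{\alpha\delta}\Big).$$
Each report updates one counter, and each table is reconstructed with $\mathrm{poly}(2^k/(\alpha\delta))$ arithmetic operations.

## 5 Lower Bounds

The effective number of coefficients in Theorem 1 is $d/(\delta\alpha^2)$, and this number has a simple source. One attribute can have correlation of order $\alpha$ with about $1/\alpha^2$ orthogonal parities at once. If these are hidden among $1/(\delta\alpha^2)$ candidates, they affect a $\delta$ fraction of that attribute's tables, so the protocol has to find them. Our proof plants this structure independently for $\lfloor d/k\rfloor$ attributes.

**Theorem 3.** For each $k\ge2$ there are $c_k,\delta_k>0$ such that the following holds for all $d\ge k$, $\alpha\le1/80$ and $\delta\le\delta_k$. Every $(\alpha,\delta)$-accurate $\epsilon$-LDP protocol, however interactive, has
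$$N\ge\frac{c_k}{\alpha^2\epsilon^2}\min\Big\{d^k,\ \frac d{\delta\alpha^2}\Big\}.$$
For one-round protocols, the bound holds with an additional factor $\log(1/\delta)$.

Theorems 1 and 3 together give the formula in the abstract. A different instance shows that the factor $4^k$ in Theorem 1 is also necessary.

**Theorem 4.** There are absolute constants $c,\alpha_0>0$ such that the following holds for $k\ge2$, $\alpha\le\alpha_0$ and $d\ge k/\alpha^2$. Every $(\alpha,1/8)$-accurate $\epsilon$-LDP protocol, however interactive, has $N\ge c\,4^kd/(\alpha^4\epsilon^2)$.

## 6 Applications and Extensions

**Mean squared error.** Suppose a protocol has mean squared total variation error $\sigma^2$ over a random table. Then it is $(\sigma/\sqrt{\delta_k},\delta_k)$-accurate. For fixed $k$ and small $\sigma$, Theorem 3 gives
$$N=\Omega\big(\epsilon^{-2}\min\{d^k/\sigma^2,\ d/\sigma^4\}\big).$$
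So the fourth-power rate of [4, 5] is optimal for marginals whenever it beats separate estimation. It also follows that Theorem 1 cannot be obtained by applying Markov's inequality to a bound on mean squared error.

**Marginals of growing order.** For constant $\alpha,\delta,\epsilon$ and $k=O(\log d)$, PanelHT uses polynomially many users and polynomial time. When $k=\Theta(\log d)$, the number of tables is superpolynomial.

**Other workloads.** The analysis of NetHT does not use the uniformity of $\beta$. Suppose tables are requested from any known distribution. Users then draw $\beta$ from that distribution, and densities and averages are taken with respect to it. The second term of the minimum in Theorem 1 is unchanged.

**Categoric attributes.** If each attribute is encoded by $s$ bits, the same proof gives Theorem 1 with $2^{sk}$ in place of $2^k$, and with $sd$ in place of $d$ in the second term.

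## 7 Concluding Remarks

Giving up a $\delta$ fraction of the tables reduces the effective number of coefficients from $d^k$ to $\min\{d^k,d/(\delta\alpha^2)\}$. This guarantee suits workloads in which all tables matter about equally. It does not help in searching for a few exceptional correlations, which may be exactly the tables that are lost.

Two questions remain open. We do not know whether interaction can remove the factor $\log(1/\delta)$. Also, the additive term in Theorem 2 has high degree, about $\lambda^{-14}$ in our analysis. So PanelHT is optimal only when $d$ is large compared with $1/(\alpha\delta)$, and we make no claim that it is practical.

## Appendix A: Deferred Proofs

### Proof of Theorem 1

Put $\gamma=\alpha/8$. We prove $(\alpha,3\delta)$-accuracy, which suffices after rescaling $\delta$.

*Separate estimation.* Fix $\beta$, and apply Lemma 1 to the $2^{2^k}$ tests with $\mathcal E=\{\beta\}$. With
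$$N=O\Big(\tbinom dk2^k(2^k+\log(1/\delta))/(\gamma\epsilon)^2\Big),$$
all estimates are within $\gamma$, except with probability $\delta$. Output any probability table that agrees with all of them within $\gamma$. Its error is at most $2\gamma$.

*NetHT.* By Fact 1, averaged over $\beta$, some candidate $Q^*$ satisfies
$$\operatorname{avg}_\beta(\Delta_\beta(P,Q^*)-\gamma)_+\le\gamma\delta .$$
This has two consequences. First, $\Delta_\beta(P,Q^*)\le2\gamma$ for all but a $\delta$ fraction of the tables. Second, every test of density $p\ge\delta$ has
$$|h(P)-h(Q^*)|\le\operatorname{avg}_{\beta\in\mathcal E}\Delta_\beta(P,Q^*)\le\gamma+\gamma\delta/p\le2\gamma .$$

There are at most $4^{dr}$ kept tests, and they do not depend on the data. By Lemma 1, $N=O(2^kdr/(\delta\gamma^2\epsilon^2))$ users make all their estimates accurate to $\gamma$, except with probability $\delta$. This is the claimed number of users.

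On this event $Q^*$ passes every kept test, so the aggregator finds some $Q$. For every kept test, $|h(Q)-h(Q^*)|\le6\gamma$. If the test of the pair $(Q,Q^*)$ were kept, it would have
$$h(Q)-h(Q^*)=\operatorname{avg}_{\beta\in\mathcal E}\Delta_\beta(Q,Q^*)>6\gamma .$$
So it was not kept, and $\Delta_\beta(Q,Q^*)\le6\gamma$ for all but a $\delta$ fraction of the tables. Hence $\Delta_\beta(P,Q)\le8\gamma$ for all but a $2\delta$ fraction. ∎

### Proof of Theorem 2

All constants in this proof are absolute. We repeatedly use
$$\ell_{s+t}(u+v)\le2\ell_s(u)+2\ell_t(v)\qquad(s,t\ge0). \tag{4}$$

**Lemma 2.** Let $\|g\|\le1$, let $w=w(g)$ be given by (2), and put $g_B=\operatorname{avg}_{b\in B}w_b\chi_b$. Then $\|g_B\|\le1$, $\|g-g_B\|\le1$, and
$$|w_b|\le\frac1\lambda,\qquad\operatorname{avg}_bw_b^2\le\frac1{4\lambda},\qquad\operatorname{avg}_b\langle g-g_B,\chi_b\rangle^2\le\frac\lambda4 .$$

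*Proof.* Define $T:L_2(P)\to\mathbb R^m$ by $(Tf)_b=\langle\chi_b,f\rangle$, and put $K=T^*T/m$. Since $G=TT^*$, we have $w=T(K+\lambda)^{-1}g$. Therefore $g_B=K(K+\lambda)^{-1}g$ and $g-g_B=\lambda(K+\lambda)^{-1}g$. The first three bounds follow from $K\succeq0$ and $\|\chi_b\|=1$. The fourth follows from $t/(t+\lambda)^2\le1/(4\lambda)$ for $t\ge0$. The fifth follows because $\langle g-g_B,\chi_b\rangle=\lambda w_b$. ∎

**Lemma 3.** For each $t\ge0$ and $0\le j<k$,
$$\mathbb E\sup_{\|h\|\le2}\Big|\operatorname{avg}_{b\in[d]^j}\ell_t(\langle h,\chi_b\rangle)-\operatorname{avg}_{b\in B_j}\ell_t(\langle h,\chi_b\rangle)\Big|\le32\lambda .$$

*Proof.* The contraction inequality [15, Theorem 4.12] states that, for independent uniform signs $\sigma_b$, a bounded set of vectors $v$, and an $L$-Lipschitz function $\ell$ with $\ell(0)=0$,
$$\mathbb E\sup_v\Big|\sum_b\sigma_b\ell(v_b)\Big|\le2L\,\mathbb E\sup_v\Big|\sum_b\sigma_bv_b\Big| .$$
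The function $\ell_t$ is $4$-Lipschitz on $[-2,2]$. By symmetrization and contraction, the quantity in the lemma is at most $32\,\mathbb E\|\operatorname{avg}_{b\in B_j}\sigma_b\chi_b\|\le32/\sqrt m$. ∎

*Step 1: errors in the panel statistics.* By Hoeffding's inequality, all statistics in step 1 of the collection are accurate to $\zeta$, except with probability $\delta$. All expectations below are restricted to this event, which does not depend on the users of step 2.

On this event $G\preceq\tilde G\preceq G+2m\zeta I$. Let $f=\operatorname{avg}_bc_b\chi_b$ with $|c_b|\le1/\lambda$. Then:

- The computed value of $\langle f,\chi_b\rangle$ is within $\zeta/\lambda\le\lambda$ of the truth.
- The computed value of $\|f\|^2$ lies between $\|f\|^2$ and $\|f\|^2+2\zeta/\lambda^2\le\|f\|^2+\lambda$. In particular, every $f_l$ has true norm at most $1$.
- If $\|f\|\le1$ and $g=f\chi_b$, the computed weights $\tilde w$ satisfy $\|\tilde w-w(g)\|_\infty\le3\sqrt m\,\zeta/\lambda^2\le\lambda$.

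For the last claim, the vector in (2) has Euclidean norm at most $\sqrt m$ and is perturbed by at most $\sqrt m\,\zeta/\lambda$. Both inverse matrices have norm at most $1/\lambda$, and they differ by at most $2\zeta/\lambda^2$.

*Step 2: the estimates $\Lambda$.* For now, run the reconstruction on independent uniform indices $i_1,\dots,i_j$, allowing repeats. Fix $l$. Condition on the panel, its estimated statistics and $f_{l-1}$. The index $i_l$ and the reports for position $l$ are still fresh. For $b\in B_{j-l}$, the function $g=f_{l-1}\chi_b$ has norm at most $1$.

Given $i_l=i$, the estimate $\Lambda_{i,l}(g)$ is an average of $n$ independent terms. Its mean is within $\lambda$ of $\langle x_i,g_{B_1}\rangle$. By Lemma 2 and Step 1, each term has second moment at most $V=c_\epsilon^2/\lambda$ and magnitude at most $2V$. Let $\xi$ be the deviation from the mean. For $t\ge\gamma$, Bernstein's inequality gives
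$$\Pr[|\xi|>t]\le2\exp\Big(-\frac{nt^2}{V(2+3t)}\Big)\le2\exp\Big(-\frac{n\gamma t}{5V}\Big)\le2\delta^{t/\gamma}.$$
Integrating yields $\mathbb E\ell_\gamma(\xi)\le4\delta\gamma^2=4\lambda$.

The remaining error is $\langle x_{i_l},g-g_{B_1}\rangle$. Its expected square is $O(\lambda)$, by Lemma 2 and by Lemma 3 with $t=0$. Lemma 3 applies although $g$ depends on the panel, because it is uniform in $h$.

Put $f^*=f_{l-1}x_{i_l}$, so that $\|f^*\|\le1$ and $\langle f^*,\chi_b\rangle=\langle x_{i_l},g\rangle$. By (4),
$$\mathbb E\operatorname{avg}_{b\in B_{j-l}}\ell_\gamma\big(\langle f^*,\chi_b\rangle-\Lambda_{i_l,l}(f_{l-1}\chi_b)\big)=O(\lambda). \tag{5}$$

*Step 3: one compression.* Let $f^\circ=(1-\lambda)f^*_{B_{j-l}}$. Its coefficients are at most $1/\lambda$, and its computed squared norm is at most $(1-\lambda)^2+\lambda\le1$. So it is feasible in (3). Lemma 2 gives $\operatorname{avg}_{b\in B_{j-l}}\langle f^\circ-f^*,\chi_b\rangle^2=O(\lambda)$.

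By (4), (5) and Step 1, the computed objective of $f^\circ$ has expectation $O(\lambda)$. The same therefore holds for $f_l$. Combining this with (5), again through (4), gives
$$\mathbb E\operatorname{avg}_{b\in B_{j-l}}\ell_{2\gamma}(\langle f_l-f^*,\chi_b\rangle)=O(\lambda).$$
Since $\|f_l-f^*\|\le2$, Lemma 3 extends this bound to a uniform $b\in[d]^{j-l}$. The tuple $(i_{l+1},\dots,i_j)$ is uniform and independent of $f_l$ and $f^*$. Hence
$$e_l=\langle f_l-f_{l-1}x_{i_l},\ x_{i_{l+1}}\cdots x_{i_j}\rangle\quad\text{satisfies}\quad\mathbb E\ell_{2\gamma}(e_l)=O(\lambda).$$

*Step 4: a whole table.* The errors telescope: $f_j-\mathbb E_P[x_{i_1}\cdots x_{i_j}]=\sum_le_l$. By Cauchy–Schwarz,
$$\ell_{2k\gamma}\Big(\sum_le_l\Big)\le k\sum_l\ell_{2\gamma}(e_l).$$
As $d\ge k^2$, the indices are distinct with probability at least $1/2$. Conditioning on this, a uniform $j$-set $S$ has $\mathbb E\ell_{2k\gamma}(\hat\theta_S-\theta_S)=O(k^2\lambda)$.

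For a uniform $\beta$, the sum $Y=\sum_{S\subseteq\beta}\ell_{2k\gamma}(\hat\theta_S-\theta_S)$ thus has expectation $O(2^kk^2\lambda)=O(\delta\alpha^2)$. By (1),
$$\|\widehat{\mathcal C}^\beta-\mathcal C^\beta(P)\|_1\le2k\gamma2^{k/2}+\sqrt Y=\alpha+\sqrt Y .$$
By Markov's inequality, this exceeds $2\alpha$ with probability $O(\delta)$.

Step 2 of the collection has $kdn$ users, which is the leading term. Step 1 has $O(k^3\lambda^{-14}\log(1/\lambda)/\epsilon^2)$ users. For each group the aggregator stores the sum of the reports, separately for each $a$ in step 2. A table requires at most $k2^k$ convex programs, each of size polynomial in $m$. ∎

### An Information Bound

Let $\Pi_P$ be the law of the transcript when records are drawn from $P$. For distributions $P,P'$, put
$$\eta_u(\tau)=\frac{\mathbb E_{P'}W_u(\tau,x)}{\mathbb E_PW_u(\tau,x)}-1 .$$

**Lemma 4.** If $|\eta_u|\le1/2$ always, then $\mathrm{KL}(\Pi_P\|\Pi_{P'})\le\sum_u\mathbb E_{\Pi_P}\eta_u^2$. For a one-round protocol, $\mathrm{KL}(\Pi_{P'}\|\Pi_P)$ satisfies the same bound.

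*Proof.* We have $\Pi_{P'}=\Pi_P\prod_u(1+\eta_u)$. Also, $\Pi_P(1+\eta_u)$ is the law of the transcript when only user $u$ draws from $P'$, so $\mathbb E_{\Pi_P}\eta_u=0$. The first claim follows from $-\ln(1+\eta)\le-\eta+\eta^2$.

In one round, the messages are independent given the public randomness. So the reverse divergence equals $\sum_u\mathbb E_{\Pi_P}(1+\eta_u)\ln(1+\eta_u)$. Now use $(1+\eta)\ln(1+\eta)\le\eta+\eta^2$. ∎

We also use a standard consequence of data processing. If an event has probability $a$ under $\mu$ and $b$ under $\nu$, then
$$\mathrm{KL}(\mu\|\nu)\ge a\ln(1/b)-\ln2. \tag{6}$$

### Proof of Theorem 3

Set
$$\kappa=11^{-k},\quad\delta_k=(\kappa/8)^2,\quad\rho=40\alpha\le\tfrac12,\quad J=\lfloor\rho^{-2}\rfloor,\quad L=\lfloor\kappa/(8\delta)\rfloor,\quad d'=\lfloor d/k\rfloor .$$
Let $q\le d'$ be the largest integer with $q^{k-1}\le JL$, and put $M=q^{k-1}$. Then
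$$M\ge\min\{(d')^{k-1},\,2^{1-k}JL\}=\Omega_k\big(\min\{d^{k-1},\,1/(\delta\alpha^2)\}\big).$$

*The attributes.* Take $k$ disjoint sets of $d'$ attributes. The first holds *responses* $y_1,\dots,y_{d'}$. In each other set, indexed by $j=1,\dots,k-1$, form $q$ groups of size $\lfloor d'/q\rfloor$. All attributes in group $a$ of set $j$ equal a sign $z_{j,a}$, and these signs are independent and uniform. Leftover attributes are constant. The $M$ functions
$$\phi_s(z)=\prod_jz_{j,s_j},\qquad s\in[q]^{k-1},$$
are orthonormal.

Call a table *transversal* if it consists of one response and one grouped attribute from each other set. Such a table determines a pair $(i,s)$, and each pair arises equally often. The fraction of transversal tables is at least $(d'/2)^k/\binom dk\ge(4e)^{-k}\ge\kappa$.

*The prior.* Partition $[q]^{k-1}$ into at most $J$ blocks of size at most $L$. Independently for each response $i$ and each block, select nothing with probability $1/2$, and otherwise select a uniform element of the block. Let $\Theta_i$ be the set selected for $i$.

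Given $z$, the responses are independent signs with means
$$\mu_i(z)=\tfrac14\operatorname{Im}R_i(z),\qquad R_i(z)=\prod_{s\in\Theta_i}\big(1+\sqrt{-1}\,\rho\,\phi_s(z)\big).$$
Such products are a classical device from the study of lacunary series [18]. They suit us because they are bounded, and affine in each selection. Since $|\Theta_i|\le\rho^{-2}$, we have $|R_i|\le\sqrt e$, and so $|\mu_i|\le1/2$. Denote the resulting distribution by $P_\Theta$.

Call $(i,s)$ *free* if nothing is selected for $i$ in the block of $s$. In that case, let $\Theta^{i,s}$ be the result of adding $s$ to $\Theta_i$. This changes $\mu_i$ by exactly $A_i\phi_s$, where $A_i=\frac\rho4\operatorname{Re}R_i$ and $|A_i|\le\rho/2$.

*Separation.* Let $\omega=\arctan\rho$. Using $\cos t\ge1-t^2/2$ and orthonormality,
$$\mathbb E\operatorname{Re}R_i=(1+\rho^2)^{|\Theta_i|/2}\,\mathbb E\cos\Big(\omega\sum_{s\in\Theta_i}\phi_s\Big)\ge1-\frac{\omega^2|\Theta_i|}2\ge\frac12 .$$
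So the coefficient $\mathbb E[y_i\phi_s]$ changes by at least $\rho/8$. Every transversal table for $(i,s)$ therefore moves by at least $\rho/16>2\alpha$ in total variation.

*Information.* Fix $\Theta$. For each free pair, $P_{\Theta^{i,s}}=(1+\psi_{i,s})P_\Theta$, where
$$\psi_{i,s}=\frac{y_iA_i\phi_s}{1+y_i\mu_i}.$$
Given $z$, the variables $y_i/(1+y_i\mu_i)$ are independent, with mean $0$ and variance $1/(1-\mu_i^2)\le4/3$. Hence, for all real $a_{i,s}$,
$$\mathbb E\Big(\sum a_{i,s}\psi_{i,s}\Big)^2\le\frac{\rho^2}3\sum_i\mathbb E\Big(\sum_sa_{i,s}\phi_s\Big)^2=\frac{\rho^2}3\sum a_{i,s}^2 .$$
By duality, $\sum_{\text{free}}(\mathbb E[\psi_{i,s}f])^2\le\frac{\rho^2}3\mathbb Ef^2$ for every $f$.

Take $f=W_u(\tau,\cdot)/\mathbb E_{P_\Theta}W_u(\tau,\cdot)-1$. Privacy gives $|f|\le e^\epsilon-1\le\sqrt3\,\epsilon$. Moreover, $\mathbb E[\psi_{i,s}f]$ is the quantity $\eta_u$ for the pair $P_\Theta,P_{\Theta^{i,s}}$. So these quantities have squares summing to at most $\rho^2\epsilon^2\le1/4$. Lemma 4 gives
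$$\sum_{(i,s)\text{ free}}\mathrm{KL}\big(\Pi_{P_\Theta}\,\|\,\Pi_{P_{\Theta^{i,s}}}\big)\le N\rho^2\epsilon^2. \tag{7}$$
In one round, the same bound holds for the reversed divergences.

*Conclusion.* Choose a uniform transversal table $\beta$, with pair $(i,s)$. Draw $\Theta$ from the prior conditioned on $(i,s)$ being free. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(\beta,\Theta,\tau)$ when the records come from $P_\Theta$ and from $P_{\Theta^{i,s}}$ respectively. Each pair is free with probability $1/2$, so (7) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{2N\rho^2\epsilon^2}{d'M}.$$
In one round, this also bounds $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$.

Let $F$ be the event that the released table is within $\alpha$ of $\mathcal C^\beta(P_{\Theta^{i,s}})$. Under the prior, a uniform transversal table is wrong with probability at most $\delta/\kappa$.

- Under $\mathbb P_0$, the prior is conditioned on an event of probability $1/2$. By the separation, $F$ implies a wrong table. So $\mathbb P_0(F)\le2\delta/\kappa\le\sqrt\delta/4$.
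- Under $\mathbb P_1$, the data follow the prior conditioned on $s\in\Theta_i$, an event of probability at least $1/(2L)$. The complement of $F$ means a wrong table. So $\mathbb P_1(F)\ge1-2L\delta/\kappa\ge3/4$.

Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge1/2$, and hence $N\ge d'M/(4\rho^2\epsilon^2)$. Inequality (6) gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\frac38\ln(1/\delta)$, which proves the one-round bound. ∎

### Proof of Theorem 4

Put $K=2^{k-1}$, $m=\lfloor c_0/\alpha^2\rfloor$ and $r=8Km$. Choose $c_0\le1/2$, and then $\alpha_0$, small enough that $r\ge1000$ and
$$2e(1+32\alpha m)/\sqrt m\le1/16. \tag{8}$$
Draw a uniform $r\times d$ sign matrix, and let $P$ be the empirical distribution of its rows.

Choose random disjoint $(k-1)$-sets $A_1,\dots,A_m$ of attributes. At least $d/2$ attributes remain. For a uniform remaining attribute $i$, each set $A_t\cup\{i\}$ is a uniform $k$-set. We can therefore fix $A_1,\dots,A_m$ so that these tables are wrong with average probability at most $1/8$.

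Let $H$ denote the columns in $\bigcup_tA_t$. For each $t$, they assign the rows to $K$ buckets, uniformly and independently. We show that the transcript must reveal a constant fraction of the information in the remaining columns.

*Few columns produce similar tables.* For columns $v,v'$, put $w=(v-v')/2$. The tables that $v$ and $v'$ form with $A_t$ are at total variation distance $\|U\|_1/r$, where $U\in\mathbb Z^K$ lists the sums of $w$ over the buckets. Call $v,v'$ *confusable* if this distance is at most $2\alpha$ for at least half of the indices $t$.

Let $v,v'$ be independent and uniform. By Hoeffding's inequality, except with probability $e^{-r/32}$, at least $r/8=Km$ entries of $w$ equal $1$. Fix $Km$ such rows, and condition on the buckets of the other rows. Then $U$ is a fixed integer vector plus a multinomial vector, and it is determined by its first $K-1$ entries.

By Stirling's formula, each value of $U$ has probability at most
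$$\frac{(Km)!}{(m!)^KK^{Km}}\le\frac{e\sqrt{Km}}{(2\pi m)^{K/2}}\le m^{-(K-1)/2}.$$
The number of values with $\|U\|_1\le2\alpha r$ is at most
$$2^{K-1}\binom{\lfloor2\alpha r\rfloor+K-1}{K-1}\le\big(2e(1+32\alpha m)\big)^{K-1}.$$
By (8), the distance is at most $2\alpha$ with probability at most $16^{-(K-1)}$. Given $w$, these events are independent over $t$. At least half of them occur with probability at most
$$2^m16^{-(K-1)m/2}\le2^{-r/16}\le e^{-r/32}.$$
So, over the choice of $H,v,v'$, the columns are confusable with probability at most $2e^{-r/32}$.

*Information needed.* Say that a column $v$ *fits* attribute $i$ if, for at least three quarters of the indices $t$, the released table for $A_t\cup\{i\}$ is within $\alpha$ of the table that $v$ forms with $A_t$.

Any two fitting columns are confusable. So, given $H$ and $\tau$, the squared fraction of fitting columns is at most the fraction of confusable pairs. By Jensen's inequality, an independent uniform column fits with probability at most $\sqrt2\,e^{-r/64}$.

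By Markov's inequality, the true column $v_i$ fits with probability at least $1/2$ on average over $i$. Then (6) shows that the mutual information $I(v_i;\tau\mid H)$ is $\Omega(r)$ on average. Let $X$ be the matrix of remaining columns. These columns are independent given $H$, so
$$I(X;\tau\mid H)\ge\sum_iI(v_i;\tau\mid H)=\Omega(dr).$$

*Information available.* If $P'$ is obtained from $P$ by changing one row, then $|\eta_u|\le(e^\epsilon-1)/r$. Lemma 4 gives $\mathrm{KL}(\Pi_P\|\Pi_{P'})\le3N\epsilon^2/r^2$. The rows $X_1,\dots,X_r$ are also independent given $H$. By this independence and the convexity of the divergence,
$$I(X;\tau\mid H)\le\sum_{j=1}^rI(X_j;\tau\mid H,X_{-j})\le\frac{3N\epsilon^2}r .$$
Comparing the two bounds gives $N=\Omega(dr^2/\epsilon^2)=\Omega(4^kd/(\alpha^4\epsilon^2))$. ∎

## References

[1] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

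[2] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT, 2022.

[3] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. PODS, 2007.

[4] R. Bassily. Linear queries estimation with local differential privacy. AISTATS, 2019.

[5] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

[6] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.

[7] G. Cormode, T. Kulkarni, D. Srivastava. Marginal release under local differential privacy. SIGMOD, 2018. arXiv:1711.02952.

[8] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[9] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

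[10] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. Discrete & Computational Geometry, 2015.

[11] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[12] V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT, 2014.

[13] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC, 2011.

[14] M. Hardt, G. Rothblum, R. Servedio. Private data release via learning thresholds. SODA, 2012.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[17] I. Oseledets. Tensor-train decomposition. SIAM Journal on Scientific Computing, 2011.

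[18] R. Salem, A. Zygmund. On lacunary trigonometric series. PNAS, 1947.

[19] V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

[20] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NIPS, 2000.

[21] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.

[22] Z. Zhang, T. Wang, N. Li, S. He, J. Chen. CALM: consistent adaptive local marginal for marginal release under local differential privacy. CCS, 2018.
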